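# OPTIMALITY CONDITIONS WITHOUT QUALIFICATION FOR ALMOST ALL RELAXATIONS OF STATE-CONSTRAINED CONTROL PROBLEMS GOVERNED BY ABSTRACT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of an abstract elliptic variational inequality, with convex costs and convex state and control constraints, in the relaxed form where the Fenchel gap is bounded by $\alpha>0$. Bergounioux obtained optimality conditions under a regularity assumption and two qualification conditions. We prove a multiplier rule that needs none of them for almost every $\alpha$, with an adjoint state in the dual of a space determined by the constraints. Under her assumptions it gives back her theorem. For fixed $\alpha$ the rule holds for almost every source term, under an interiority condition and a condition on the admissible reactions. An obstacle problem shows that it can fail on any prescribed null subset of $]0,1[$. Finally we let $\alpha\to0$ in the optimality system, when the reaction is unconstrained and the state constraint is given by a continuous convex functional.

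**Key Words:** Variational Inequalities, State Constraints, Relaxation, Lagrange Multipliers.

**AMS Subject Classification:** 49K27, 49J40, 49K20

## 1. Introduction

This paper deals with first order conditions for state-constrained control problems governed by elliptic variational inequalities. The classical approaches are those of Barbu [2] and Mignot & Puel [16]. State constraints have been treated by He [13] and Bonnans & Casas [9] under stability assumptions, and for the obstacle problem by Bergounioux & Tiba [6] and Neitzel & Wachsmuth [17].

Extending her work [3] on the obstacle problem, Bergounioux [4] writes the inclusion $z\in\partial\Phi(y)$ as the vanishing of a Fenchel gap, and relaxes it by allowing a gap $\alpha>0$. Her main result [4, Theorem 5.3] is a multiplier rule for the relaxed problem. It requires a regularity property of $\Phi$ and $\Phi^*$, called $(H_0)$ below, and two qualification conditions $(H_1)$ and $(H_2)$, the first of which involves the unknown solution. The limit $\alpha\to0$ is described there as impossible [4, Remark 5.3]. Such limits have since been studied by Hintermüller & Kopacka [14] for the obstacle problem without state constraints, and by Bai, Zeng & Zhang [1] in finite dimension.

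We remove the three assumptions for almost every $\alpha$, at all local solutions at once. We also treat every fixed $\alpha$ for almost every source term, under conditions that involve only the data (Theorem 5.1). The exceptional set of $\alpha$ cannot be reduced: every integrable lower semi-continuous function $p\ge1$ on $[0,1]$ is the least multiplier, as a function of $\alpha$, of some obstacle problem (Theorem 6.2). For arbitrary $\Phi$, no bound on $z$ and a continuous convex state constraint, we then pass to the limit $\alpha\to0$ (Theorem 5.2).

Generic multiplier rules are often deduced from a Sard theorem, which gives a qualification condition at almost every level. This is done by Spingarn & Rockafellar [20] for smooth programs and by Bolte, Hochart & Pauwels [8] for semi-algebraic ones. That route is closed here, since in our example $(H_1)$ fails for *every* $\alpha\in\,]0,1[$. We start instead from an idea of Clarke [11], also used in [9]: a monotone value function is almost everywhere differentiable. The value is not monotone with respect to the source term, and there we use the Denjoy–Young–Saks theorem.

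## 2. Setting of the Problem

Let $V\subset H\subset V'$ be real Hilbert spaces with dense and compact injections; they are then separable. The pairing between $V'$ and $V$ is $\langle\cdot,\cdot\rangle$. Let $U$ be a separable Hilbert space. We study

$$(\mathcal P)\qquad \min\ g(y)+h(u),\qquad Ay+\partial\Phi(y)\ni Bu+f,\qquad (y,u)\in K\times U_{ad},$$

where

- $A\in\mathcal L(V,V')$ satisfies $\langle Av,v\rangle\ge\omega|v|_V^2$ with $\omega>0$;
- $B\in\mathcal L(U,V')$ is compact and $f\in V'$;
- $\Phi:V\to\mathbb R\cup\{+\infty\}$ is convex, proper and lower semi-continuous (lsc), with conjugate $\Phi^*$;
- $g:H\to\mathbb R$ and $h:U\to\mathbb R$ are convex and continuous;
- $K\subset V$ and $U_{ad}\subset U$ are nonempty, closed and convex.

For $\psi\in V'$ the inclusion $Ay+\partial\Phi(y)\ni\psi$ has a unique solution $S(\psi)$, and $S:V'\to V$ is Lipschitz [2]. We use three other classical results.

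**(C1)** Let $F_1,F_2$ be proper convex functions on a normed space, with $F_1$ finite and continuous. A minimizer $x$ of $F_1+F_2$ minimizes $x^*+F_2$ for some $x^*\in\partial F_1(x)$. Moreover, a convex function that is finite at a point and bounded above near it is subdifferentiable there [22, Chapter 2].

**(C2)** If finitely many real convex functions on a convex set are never simultaneously negative, then some convex combination of them is nonnegative on that set [12].

**(C3)** For any function $\mathbb R\to\mathbb R$, the points where the right derivative exists and equals $-\infty$ form a Lebesgue null set. This is part of the Denjoy–Young–Saks theorem [19, Chapter IX].

Let $W$ be a separable Banach space. As in Phelps [18], a property holds for *almost every* $f\in W$ if it holds $\gamma$-almost everywhere for each nondegenerate Gaussian measure $\gamma$ on $W$.

LEMMA 2.1. *For such a measure $\gamma$ there is a dense sequence $(e_n)$ in $W$ with the following property. If, for some $n$, a Borel set $E$ meets every line parallel to $e_n$ in a Lebesgue null set, then $\gamma(E)=0$.*

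*Proof* - The Cameron–Martin space of $\gamma$ is dense in $W$, and translations by its elements preserve $\gamma$-null sets [7]. Choose the $e_n\neq 0$ in this space. By Fubini's theorem $\int_{\mathbb R}\gamma(E-te_n)\,dt=0$. So some translate $E-te_n$ is null, and hence $E$ is null. ■

## 3. The Relaxed Problem

We write $x=(y,u,z)\in X=V\times U\times V'$, and similarly $x'=(y',u',z')$. Set

$$J(x)=g(y)+h(u),\qquad Lx=Ay+z-Bu,$$

$$G(x)=G(y,z)=\Phi(y)+\Phi^*(z)-\langle z,y\rangle .$$

Then $G\ge0$, with equality exactly when $z\in\partial\Phi(y)$. Given a closed convex set $Z\subset V'$ of admissible reactions, define the convex sets

$$C=(K\cap\operatorname{dom}\Phi)\times U_{ad}\times(Z\cap\operatorname{dom}\Phi^*),\qquad D_f=\{x\in C\mid Lx=f\}.$$

For $\alpha>0$ the relaxed problem is

$$(\mathcal P_\alpha)\qquad \min\ J(x),\qquad x\in D_f,\qquad G(x)\le\alpha .$$

In [4], $Z$ is the closed ball $B_H(0,R)$. We also allow $Z=V'$. Local solutions are understood in the norm of $X$.

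LEMMA 3.1. *Let $x_k\in C$ converge weakly to $x$, with $Lx_k\to f$ strongly in $V'$ and $G(x_k)$ bounded. Then $x\in D_f$ and $G(x)\le\liminf G(x_k)$.*

*Proof* - We have $x\in K\times U_{ad}\times Z$, $Lx=f$, and

$$G(x_k)=\Phi(y_k)+\Phi^*(z_k)+\langle Ay_k,y_k\rangle-\langle Bu_k+Lx_k,y_k\rangle .$$

The first three terms are weakly lsc. The last one converges because $B$ is compact. This gives the inequality; in particular $G(x)$ is finite, so $x\in C$. ■

For $x\in D_f$ we linearize the bilinear term of $G$ at $x$ by setting

$$\ell_x(x')=G(y',z)+G(y,z')-G(y,z).$$

The function $\ell_x$ is convex and finite on $C$, and

$$G(x')=\ell_x(x')-\langle z'-z,y'-y\rangle. \tag{3.1}$$

Let $x^\circ=(y^\circ,u,z^\circ)$ be the exact triple with the same control: $y^\circ=S(Bu+f)$ and $z^\circ=Bu+f-Ay^\circ$. It need not belong to $C$. Since $G(x^\circ)=0$ and $z^\circ-z=-A(y^\circ-y)$, we have

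$$-G(x)\le\ell_x(x^\circ)\le-\omega|y^\circ-y|_V^2. \tag{3.2}$$

We now recall the assumptions of [4]. The first is (4.2) there, and the second is written as in [4, Remark 5.1].

$(H_0)$ For $\varphi=\Phi$ and $\varphi=\Phi^*$, the gradients $\varphi'_\varepsilon(w_\varepsilon)$ of the Moreau–Yosida approximations remain bounded whenever $w_\varepsilon\in\operatorname{dom}\varphi$ converges strongly to a point of $\operatorname{dom}\varphi$ as $\varepsilon\to0$.

$(H_1)$ If the solution $x$ satisfies $G(x)=\alpha$, then for every $(y^*,z^*)\in\partial\Phi^*(z)\times\partial\Phi(y)$ the function

$$j(x')=\langle z^*-z,y'-y\rangle+\langle z'-z,y^*-y\rangle \tag{3.3}$$

takes a negative value on $D_f$.

$(H_2)$ There are a separable Banach space $W$, continuously and densely embedded in $V'$, and a bounded set $\mathcal M\subset C$ such that $L(\mathcal M)-f$ contains a neighborhood of $0$ in $W$.

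Condition $(H_2)$ comes from Bergounioux & Tiba [5]. In its place we use a space that always exists, in the spirit of facial reduction [10]. If $D_f\ne\emptyset$, let

$$W_f=\{e\in V'\mid f+te\in L(C)\text{ and }f-te\in L(C)\text{ for some }t>0\}.$$

For $x\in D_f$ let

$$M_x=\{x'\in C\mid |x'-x|_X\le1,\ \ \Phi(y')+\Phi^*(z')\le\Phi(y)+\Phi^*(z)+1\}.$$

The function $\ell_x$ is bounded above on $M_x$.

LEMMA 3.2. *$W_f$ is a Banach space, continuously embedded in $V'$, and $L(M_x)-f$ contains a neighborhood of $0$ in $W_f$ for every $x\in D_f$. Any Banach space $W\subset W_f$ that is continuously embedded in $V'$ is continuously embedded in $W_f$.*

*Proof* - The set $M_x$ is closed, convex and bounded. Hence $E=(L(M_x)-f)\cap(f-L(M_x))$ is convex, symmetric and weakly compact in $V'$. Its span, normed by the gauge of $E$, is a Banach space continuously embedded in $V'$ and contained in $W_f$.

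Conversely, let $f\pm te=Lx_\pm$ with $x_\pm\in C$. For small $\theta>0$, convexity gives $x+\theta(x_\pm-x)\in M_x$, so $\theta te\in E$. Thus the span is $W_f$. The closed graph theorem gives the last assertion, and shows that different points $x$ give equivalent norms. ■

Thus $(H_2)$ holds for a separable Banach space $W$, continuously and densely embedded in $V'$, if and only if $W\subset W_f$. Every element of $W_f'$ then restricts to an element of $W'$.

## 4. Perturbation of $(\mathcal P_\alpha)$

### 4.1. The multiplier of the gap constraint

Let $x$ be feasible for $(\mathcal P_\alpha)$. We call $\lambda\ge0$ a *gap multiplier* at $x$ if

$$\forall x'\in D_f\qquad J(x')-J(x)+\lambda[\ell_x(x')-\alpha]\ge0. \tag{4.1}$$

Taking $x'=x$ gives $\lambda[G(x)-\alpha]=0$. Let $\Lambda(x)$ be the least gap multiplier, with $\Lambda(x)=+\infty$ if there is none. For $N\subset X$ set

$$d_N(\alpha,f)=\inf\{J(x')\mid x'\in D_f\cap N,\ G(x')\le\alpha\}.$$

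The next estimate says that a large multiplier forces a fast decrease of this value.

THEOREM 4.1. *Let $x$ be feasible for $(\mathcal P_\alpha)$, and let $N$ be a neighborhood of $x$ with $J(x)=d_N(\alpha,f)$. Let $\hat x\in C$ and $\beta\in\mathbb R$ satisfy $r:=\alpha+\beta-\ell_x(\hat x)>0$, and set $e=L\hat x-f$. Then*

$$\limsup_{\theta\downarrow0}\frac{d_N(\alpha+\theta\beta,f+\theta e)-d_N(\alpha,f)}{\theta}\le J(\hat x)-J(x)-r\Lambda(x). \tag{4.2}$$

*Proof* - Call the left-hand side $d^+$; we may suppose $d^+>-\infty$. Take $x'\in D_f$ and $c\ge0$ such that

$$c[\ell_x(x')-\alpha]<r. \tag{4.3}$$

For small $\theta>0$ the point $x_\theta=(1-\theta-c\theta)x+\theta\hat x+c\theta x'$ lies in $C\cap N$, and $Lx_\theta=f+\theta e$. By (3.1), the convexity of $\ell_x$ and $\ell_x(x)\le\alpha$,

$$G(x_\theta)\le\alpha+\theta\beta-\theta\big(r-c[\ell_x(x')-\alpha]\big)+O(\theta^2).$$

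So $G(x_\theta)\le\alpha+\theta\beta$ for small $\theta$, and the convexity of $J$ gives

$$d^+\le J(\hat x)-J(x)+c[J(x')-J(x)].$$

The choice $c=0$ shows that $\lambda:=[J(\hat x)-J(x)-d^+]/r$ is a nonnegative real number. Under (4.3) we therefore have $\lambda r+c[J(x')-J(x)]\ge0$.

If $\ell_x(x')\le\alpha$, we let $c\to+\infty$ and get $J(x')-J(x)\ge0$. Otherwise we let $c\uparrow r/[\ell_x(x')-\alpha]$ and get $J(x')-J(x)+\lambda[\ell_x(x')-\alpha]\ge0$. These two convex functions of $x'$ are thus never both negative on $D_f$. By (C2), some number in $[0,\lambda]$ is a gap multiplier. Hence $\Lambda(x)\le\lambda$, which is (4.2). ■

### 4.2. The multiplier of the state equation

The following lemma is the only place where $(H_0)$ is exploited.

LEMMA 4.1. *Assume $(H_0)$. Let $F:X\to\mathbb R$ be convex, let $\lambda\ge0$, and let $x$ minimize $F+\lambda\ell_x$ on $D_f$. Then there is $(y^*,z^*)\in\partial\Phi^*(z)\times\partial\Phi(y)$ such that $x$ minimizes $F+\lambda j$ on $D_f$, with $j$ given by (3.3).*

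*Proof* - Let $(\varphi,w)$ be $(\Phi,y)$ or $(\Phi^*,z)$. There are $r,c>0$ such that $|\varphi'_\varepsilon(w')|\le c$ whenever $\varepsilon<r$, $w'\in\operatorname{dom}\varphi$ and $|w'-w|<r$; otherwise a sequence would contradict $(H_0)$. For these $w'$ and all $w''$, convexity gives $\varphi_\varepsilon(w')\le\varphi_\varepsilon(w'')+c|w'-w''|$. Letting $\varepsilon\to0$, the same inequality holds for $\varphi$.

Consequently $\tilde\varphi=\inf_{w''}\{\varphi(w'')+c|\cdot-w''|\}$ is a Lipschitz convex minorant of $\varphi$ that equals $\varphi$ on $\operatorname{dom}\varphi$ near $w$. In particular $\emptyset\ne\partial\tilde\varphi(w)\subset\partial\varphi(w)$.

Replace $\Phi$ and $\Phi^*$ by these minorants in $\ell_x$. The point $x$ remains a local, hence global, minimizer on the convex set $D_f$, and (C1) gives the result. For $\lambda=0$ any subgradients will do. ■

THEOREM 4.2. *Let $x$ be feasible for $(\mathcal P_\alpha)$. A number $\lambda\ge0$ is a gap multiplier at $x$ if and only if there are $a\in\partial g(y)$, $b\in\partial h(u)$ and $q\in W_f'$ such that, for all $x'\in C$ with $Lx'-f\in W_f$,*

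$$(a,y'-y)_H+(b,u'-u)_U+q(Lx'-f)+\lambda[\ell_x(x')-\alpha]\ge0. \tag{4.4}$$

*If $\lambda$ is a gap multiplier and $(H_0)$ holds, then (4.4) can be obtained with $j(x')$ in place of $\ell_x(x')-\alpha$, for some $(y^*,z^*)\in\partial\Phi^*(z)\times\partial\Phi(y)$.*

*Proof* - Restricting (4.4) to $D_f$ gives (4.1). Conversely, assume (4.1). By (C1) in $H\times U\times V'$, there are subgradients $a,b$ such that

$$F(x')=(a,y'-y)_H+(b,u'-u)_U+\lambda[\ell_x(x')-\alpha]$$

is nonnegative on $D_f$ and vanishes at $x$. Under $(H_0)$, Lemma 4.1 allows us to replace the bracket by $j(x')$. In both cases the function

$$v(e)=\inf\{F(x')\mid x'\in C,\ Lx'=f+e\},\qquad e\in W_f,$$

is convex, with $v(0)=0$. Since $F$ is bounded above on $M_x$, Lemma 3.2 shows that $v$ is bounded above near $0$. By (C1) it has a subgradient $-q$ at $0$, and this is (4.4). ■

## 5. Optimality Conditions

### 5.1. Size of the space $W_f$

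For a particular $f$ the space $W_f$ may be small. We first show that this is exceptional.

LEMMA 5.1. *Let $W$ be a separable Banach space continuously embedded in $V'$, and let $\mathcal F=L(C)\cap W$. For almost every $f\in W$, either $D_f=\emptyset$ or $W_f\cap W$ is dense in $W$. In the second case $W\subset W_f$ as soon as $\mathcal F$ has nonempty interior in $W$.*

*Proof* - The set $C$ is the union of the weakly compact sets $\{x\in C\mid |x|_X\le k,\ \Phi(y)+\Phi^*(z)\le k\}$. So $\mathcal F$ is a convex $F_\sigma$ subset of $W$. With $\gamma$ and $(e_n)$ as in Lemma 2.1, the set

$$\{f\in\mathcal F\mid e_n\notin W_f\}=\mathcal F\setminus\bigcup_{k\ge1}\big[(\mathcal F+e_n/k)\cap(\mathcal F-e_n/k)\big]$$

is Borel. By convexity it has at most two points on each line parallel to $e_n$, so it is $\gamma$-null. This proves the first assertion.

Suppose that $\mathcal F$ has interior points and that $f\in\mathcal F$ is not one of them. A nonzero continuous functional then supports $\mathcal F$ at $f$. It vanishes on $W_f\cap W$, which therefore is not dense. So in the second case $f$ is interior to $\mathcal F$, and $W\subset W_f$. ■

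### 5.2. Optimality conditions for $(\mathcal P_\alpha)$

We say that a feasible point $x$ *satisfies the multiplier rule* if (4.4) holds for some $a\in\partial g(y)$, $b\in\partial h(u)$, $q\in W_f'$ and $\lambda\ge0$. By Theorem 4.2 this means $\Lambda(x)<+\infty$. Varying one component at a time, we obtain

$$(a,y'-y)_H+q(A(y'-y))+\lambda[G(y',z)-\alpha]\ge0, \tag{5.1}$$

$$(b,u'-u)_U-q(B(u'-u))\ge0, \tag{5.2}$$

$$q(z'-z)+\lambda[G(y,z')-\alpha]\ge0, \tag{5.3}$$

$$\lambda[G(y,z)-\alpha]=0. \tag{5.4}$$

These hold for all $y'\in K\cap\operatorname{dom}\Phi$, $u'\in U_{ad}$ and $z'\in Z\cap\operatorname{dom}\Phi^*$ such that the argument of $q$ lies in $W_f$. Under $(H_0)$ the brackets in (5.1) and (5.3) may be replaced by $\langle z^*-z,y'-y\rangle$ and $\langle z'-z,y^*-y\rangle$, which gives the system of [4, Theorem 5.3].

Here is our main result. None of $(H_0)$, $(H_1)$, $(H_2)$ is a standing assumption.

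THEOREM 5.1.

*i. Fix $f\in V'$. For almost every $\alpha>0$, all local solutions of $(\mathcal P_\alpha)$ satisfy the multiplier rule. Global solutions satisfy $\Lambda(x)\le-\partial_\alpha d_X(\alpha,f)$ wherever this derivative exists.*

*ii. Fix $\alpha>0$. Let $W\supset Z$ be a separable Banach space, continuously embedded in $V'$, in which $L(C)\cap W$ has nonempty interior. Suppose that*

$$\forall y\in K\cap\operatorname{dom}\Phi\qquad\inf_{z\in Z}G(y,z)<\alpha. \tag{5.5}$$

*Then, for almost every $f\in W$, all local solutions of $(\mathcal P_\alpha)$ satisfy the multiplier rule with $W\subset W_f$, so that $q$ defines an element of $W'$.*

*iii. Fix $\alpha$ and $f$. A local solution $x$ satisfies the multiplier rule if $\ell_x(\hat x)<\alpha$ for some $\hat x\in D_f$. Such a point exists if $x^\circ\in C$, and also if $(H_0)$ and $(H_1)$ hold.*

*Proof* - Let $\mathcal N$ be the countable family of closed balls of $X$ with rational radii and centers in a fixed countable dense set. Every local solution $x$ is interior to some $N\in\mathcal N$ with $J(x)=d_N(\alpha,f)$. Moreover $d_N>-\infty$, since $J$ has a continuous affine minorant.

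*i.* Each function $d_N(\cdot,f)$ is nonincreasing, so it has a finite derivative at almost every point where it is finite. Discard the union over $N\in\mathcal N$ of the exceptional sets. For a remaining $\alpha$ and a local solution $x$, apply Theorem 4.1 with $\hat x=x$ and $\beta=1$. Then $e=0$ and $r\ge1$, so

$$\Lambda(x)\le-\partial_\alpha d_N(\alpha,f)<+\infty.$$

For a global solution the same computation applies with $N=X$.

*ii.* Take $\gamma$ and $(e_n)$ as in Lemma 2.1. By Lemma 3.1 and the weak compactness of $N$, the function $d_N=d_N(\alpha,\cdot)$ is lsc on $W$. Let $E_{N,n}$ be the set where $d_N$ is finite and has directional derivative $-\infty$ in the direction $e_n$:

$$E_{N,n}=\{d_N<+\infty\}\cap\bigcap_{i\ge1}\bigcup_{k\ge1}\Big\{f\ \Big|\ \sup_{0<\theta<1/k}[d_N(f+\theta e_n)+i\theta]\le d_N(f)\Big\}.$$

The suprema are lsc in $f$, so $E_{N,n}$ is Borel. Apply (C3) to $\arctan d_N$ on each line parallel to $e_n$, with $\arctan(+\infty)=\pi/2$. Lemma 2.1 then gives $\gamma(E_{N,n})=0$. We discard all these sets, and the null set of Lemma 5.1.

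Let $x$ be a local solution for a remaining $f$; then $W\subset W_f$. By Lemma 3.2 there is $s>0$ such that each $e\in W$ with $|e|_W\le s$ equals $Lx_e-f$ for some $x_e\in M_x$. By (5.5), choose $z_1\in Z$ with $G(y,z_1)<\alpha$. The point $x_1=(y,u,z_1)$ belongs to $C$, and $\ell_x(x_1)=G(y,z_1)<\alpha$.

Since $\ell_x$ is bounded above on $M_x$, we can fix $t\in\,]0,1[$ so small that all the points $\hat x=(1-t)x_1+tx_e$ satisfy $\ell_x(\hat x)<\alpha$. Their residuals

$$L\hat x-f=(1-t)(z_1-z)+te$$

fill a ball of $W$, so one of them equals some $e_n$. If $\Lambda(x)=+\infty$, Theorem 4.1 with $\beta=0$ would give $f\in E_{N,n}$, which has been excluded.

*iii.* Theorem 4.1 with $\beta=0$ and $e=0$ gives

$$\Lambda(x)\le\frac{J(\hat x)-J(x)}{\alpha-\ell_x(\hat x)} .$$

If $x^\circ\in C$, we may take $\hat x=x^\circ$ by (3.2). Finally, if no $\hat x$ exists, then $G(x)=\alpha$ and $x$ minimizes $\ell_x$ on $D_f$. Under $(H_0)$, Lemma 4.1 then provides subgradients with $j\ge0$ on $D_f$, so $(H_1)$ fails. ■

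REMARK 5.1. Part iii and Lemma 3.2 contain [4, Theorem 5.3]. The separability of $U$ is not used in part iii. It is not needed for global solutions either, since balls centered at $0$ then suffice. Condition (5.5) holds for every $\alpha$ if $Z=V'$, because $\Phi^{**}=\Phi$. It also holds if $\Phi$ is an indicator function and $0\in Z$, because $G(y,0)=0$.

COROLLARY 5.1. *Let $Z=B_H(0,R)$ and assume $(H_0)$. For almost every $f\in H$, and then for almost every $\alpha>0$, every local solution satisfies the optimality system of [4, Theorem 5.3] for some separable Banach space $W$ continuously and densely embedded in $V'$. Neither $(H_1)$ nor $(H_2)$ has to be assumed.*

*Proof* - By Lemma 5.1, for almost every $f$ with $D_f\neq\emptyset$ the set $W_f\cap H$ contains a sequence that is dense in $H$. Let $W$ be its closed span in $W_f$, and use Theorems 5.1 i and 4.2. ■

### 5.3. Passing to the limit as $\alpha\to0$

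In this subsection we suppose that

$$Z=V',\qquad K=\{y\in V\mid\rho(y)\le\delta\},\qquad \lim_{|u|_U\to\infty}h(u)/|u|_U=+\infty, \tag{5.6}$$

where $\rho:H\to\mathbb R$ is convex and continuous. We also suppose that $(\mathcal P)$ is feasible for $\delta=\delta_0$, and we fix a sequence $\alpha_k\downarrow0$.

For $\bar z\in\partial\Phi(\bar y)$, let $\mathcal T(\bar y,\bar z)$ be the weak paratingent cone to the graph of $\partial\Phi$. It consists of the weak limits in $V\times V'$ of sequences $t_k(p_k-p_k')$, where $t_k>0$ and $p_k,p_k'$ tend strongly to $(\bar y,\bar z)$ within the graph. If $\Phi$ is $C^2$, the relation $(q,\mu)\in\mathcal T(\bar y,\bar z)$ means $\mu=\Phi''(\bar y)q$.

THEOREM 5.2. *Assume (5.6) and let $\delta\ge\delta_0$. Each $(\mathcal P_{\alpha_k})$ has global solutions; let $x_k$ be one of them.*

*i. There are $\tau_k\in[0,1]$, $\lambda_k\ge0$, $q_k\in V$, $\mu_k\in V'$, $a_k\in\partial g(y_k)$ and $\nu_k\in\partial\rho(y_k)$ such that*

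$$A^*q_k+\mu_k+\tau_ka_k+(1-\tau_k)\nu_k=0,\qquad(1-\tau_k)[\rho(y_k)-\delta]=0, \tag{5.7}$$

$$\forall u\in U_{ad}\qquad\tau_k[h(u)-h(u_k)]\ge\langle B(u-u_k),q_k\rangle, \tag{5.8}$$

*and, for all $y\in\operatorname{dom}\Phi$ and $z\in\operatorname{dom}\Phi^*$,*

$$\langle\mu_k,y-y_k\rangle\le\lambda_k[G(y,z_k)-\alpha_k],\qquad\langle z_k-z,q_k\rangle\le\lambda_k[G(y_k,z)-\alpha_k]. \tag{5.9}$$

*ii. For any such multipliers, $|q_k|_V$, $|\mu_k|_{V'}$ and $\sqrt{\alpha_k}\,\lambda_k$ are bounded. Every subsequence has a further subsequence along which $(x_k,\tau_k,q_k,\mu_k,a_k,\nu_k)$ converges weakly to some $(\bar x,\tau,q,\mu,a,\nu)$. The pair $(\bar y,\bar u)$ solves $(\mathcal P)$, $a\in\partial g(\bar y)$, $\nu\in\partial\rho(\bar y)$, the limit satisfies (5.7) and (5.8), and*

$$(q,\mu)\in\mathcal T(\bar y,\bar z),\qquad\langle\mu,q\rangle\ge0.$$

*Moreover $\langle\bar z,q\rangle=0$ if $\Phi$ is an indicator function, and $\langle\mu,\bar y\rangle=0$ if $\Phi$ is positively homogeneous.*

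*iii. For almost every $\delta>\delta_0$, the multipliers and the subsequence can be chosen so that $\tau>0$.*

*Proof* - By (3.2), the feasible points of $(\mathcal P_{\alpha_k})$ satisfy

$$\omega|y-S(Bu+f)|_V^2\le\alpha_k. \tag{5.10}$$

Hence $J(x)\ge h(u)-c(1+|u|_U)$ with $c$ independent of $k$ and $\delta$. The feasible sublevel sets of $J$ are thus bounded, and Lemma 3.1 gives the existence of $x_k$. The optimal values $d_k(\delta)$ are bounded uniformly in $k$ and $\delta\ge\delta_0$, so $(x_k)$ is bounded.

By (5.10) and the compactness of $B$, the sequence $(y_k,z_k)$ is relatively compact in $V\times V'$. Every weak cluster point of $(x_k)$ is feasible for $(\mathcal P)$ by Lemma 3.1. It is optimal because $J(x_k)\le\inf(\mathcal P)$.

*i.* We omit the index $k$ and write $D^0$ for the set $D_f$ obtained with $K=V$. If $x'\in D^0$ and $\ell_x(x')<\alpha$, then (3.1) gives

$$G(x+\theta(x'-x))\le\alpha\quad\text{for small }\theta>0. \tag{5.11}$$

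By optimality, $J-J(x)$, $\rho-\delta$ and $\ell_x-\alpha$ are therefore never all negative on $D^0$. By (C2) there are $\tau,\kappa,\lambda\ge0$, not all zero, with

$$\forall x'\in D^0\qquad\tau[J(x')-J(x)]+\kappa[\rho(y')-\delta]+\lambda[\ell_x(x')-\alpha]\ge0. \tag{5.12}$$

The choice $x'=x^\circ$ shows that $\tau+\kappa>0$, and we normalize $\tau+\kappa=1$. The choice $x'=x$ gives $\kappa[\rho(y)-\delta]=0$.

So $\lambda$ is a gap multiplier for the problem with $K=V$ and costs $\tau g+\kappa\rho$ and $\tau h$. For that problem $L(C)=V'$, because $A+\partial\Phi$ is onto. Hence $W_f=V'$, and Theorem 4.2 gives $q\in V$. Defining $\mu$ by (5.7), relations (5.1)–(5.3) yield (5.8) and (5.9).

*ii.* We first prove that

$$\langle\mu_k,q_k\rangle\ge\alpha_k\lambda_k^2. \tag{5.13}$$

If $\lambda_k>0$, then (5.9) gives $G(x_k)=\alpha_k$ and

$$z_k^*:=z_k+\mu_k/\lambda_k\in\partial\Phi(y_k),\qquad y_k^*:=y_k-q_k/\lambda_k\in\partial\Phi^*(z_k). \tag{5.14}$$

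By (3.1), $0\le G(y_k^*,z_k^*)=-\alpha_k+\lambda_k^{-2}\langle\mu_k,q_k\rangle$, which is (5.13). If $\lambda_k=0$, the second inequality in (5.9) and $\Phi=\Phi^{**}$ give $\Phi(y_k-q_k)\le\Phi(y_k)-\langle z_k,q_k\rangle<+\infty$. We may then take $y=y_k-q_k$ in the first inequality, and (5.13) follows again.

The subdifferentials of $g$ and $\rho$ are locally bounded, so $a_k$ and $\nu_k$ are bounded in $H$. Testing (5.7) with $q_k$ gives

$$\omega|q_k|_V^2+\alpha_k\lambda_k^2\le c|q_k|_V .$$

The three bounds follow from this inequality and (5.7).

Extract a weakly convergent subsequence. Then $y_k$ converges strongly in $V$, and $z_k$, $Bu_k$, $a_k$, $\nu_k$ converge strongly in $V'$. So the subgradient inclusions, (5.7) and (5.8) pass to the limit, using the weak lower semi-continuity of $h$. By (5.7) and the weak lower semi-continuity of $v\mapsto\langle Av,v\rangle$,

$$\langle\mu,q\rangle\ge\limsup\langle\mu_k,q_k\rangle\ge0.$$

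If $\lambda_k\to+\infty$ along a subsequence, then (5.14) and the identity $(q_k,\mu_k)=\lambda_k[(y_k,z_k^*)-(y_k^*,z_k)]$ show that $(q,\mu)\in\mathcal T(\bar y,\bar z)$. Otherwise let $t>\sup_k\lambda_k$. Since $G\ge0$, (5.9) gives

$$\langle\mu_k,y-y_k\rangle\le tG(y,z_k)\le t\,[\alpha_k+\Phi(y)-\Phi(y_k)-\langle z_k,y-y_k\rangle].$$

In the limit, $\bar z+\mu/t\in\partial\Phi(\bar y)$. In the same way $\bar y-q/t\in\partial\Phi^*(\bar z)$. Letting $t\to+\infty$, we again obtain $(q,\mu)\in\mathcal T(\bar y,\bar z)$.

If $\Phi$ is an indicator function, the choices $z=0$ and $z=2z_k$ in (5.9) give $\langle z_k,q_k\rangle=-\lambda_k\alpha_k\to0$. If $\Phi$ is positively homogeneous, the choices $y=0$ and $y=2y_k$ give $\langle\mu_k,y_k\rangle=\lambda_k\alpha_k\to0$.

*iii.* We use a monotonicity argument in the manner of Struwe [21]. The functions $d_k$ are nonincreasing and uniformly bounded, so $\int_{\delta_0}^\infty|d_k'|\le c$. By Fatou's lemma, for almost every $\delta>\delta_0$ all the numbers $\kappa_k=-d_k'(\delta)$ exist and $\liminf\kappa_k<+\infty$.

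Fix such a $\delta$, and let $x'\in D^0$ with $\ell_{x_k}(x')<\alpha_k$. By (5.11) and convexity, for small $\theta>0$,

$$d_k\big(\delta+\theta[\rho(y')-\delta]\big)\le d_k(\delta)+\theta[J(x')-J(x_k)].$$

Hence $J(x')-J(x_k)+\kappa_k[\rho(y')-\delta]\ge0$. Apply (C2) to this function of $x'$ and to $\ell_{x_k}-\alpha_k$. The first has a positive coefficient, as the point $x_k^\circ$ shows. So (5.12) holds with $\tau_k=1/(1+\kappa_k)$ after normalization, and $\limsup\tau_k>0$. ■

## 6. The Case of the Obstacle Problem

Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain. We take $V=H_0^1(\Omega)$, $H=U=L^2(\Omega)$, $A=-\Delta$, $B=Id$ and $Z=B_H(0,R)$. The function $\Phi$ is the indicator of $\{y\ge0\}$, so $(H_0)$ holds [4, Example 4.2]. We denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the scalar product and the norm of $L^2(\Omega)$.

We use $\xi=-z$ as third variable. The constraints of $(\mathcal P_\alpha)$ become

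$$Ay=f+u+\xi,\quad y\in K,\quad u\in U_{ad},\quad y\ge0,\quad\xi\ge0,\quad\|\xi\|\le R,\quad(y,\xi)\le\alpha,$$

and $\ell_x(x')=(y',\xi)+(y,\xi')-(y,\xi)$.

### 6.1. Pointwise state constraints

THEOREM 6.1. *Let $n\le3$ and $K=\{y\in V\mid\psi_1\le y\le\psi_2\}$. Suppose that $\max(\psi_1,0)\le y_0\le\psi_2-\varepsilon$ for some $y_0\in H^2(\Omega)\cap V$ and $\varepsilon>0$. Let $U_{ad}$ be any nonempty closed convex set, and let $R,\alpha>0$. Then for almost every $f\in L^2(\Omega)$, every local solution has multipliers $q\in L^2(\Omega)$, $\lambda\ge0$, $a\in\partial g(y)$ and $b\in\partial h(u)$ such that*

$$(a+\lambda\xi,y'-y)+(q,A(y'-y))\ge0\qquad\forall y'\in K\cap H^2(\Omega),\ y'\ge0,$$

$$(b-q,u'-u)\ge0\qquad\forall u'\in U_{ad},$$

$$(\lambda y-q,\xi'-\xi)\ge0\qquad\forall\xi'\ge0,\ \|\xi'\|\le R,$$

$$\lambda[(y,\xi)-\alpha]=0.$$

*Proof* - We apply Theorem 5.1 ii with $W=L^2(\Omega)$. Condition (5.5) holds by Remark 5.1. Fix $u_0\in U_{ad}$. Since $n\le3$, we have $0\le A^{-1}e^+\le c\|e\|$ for $e\in L^2(\Omega)$. For small $\|e\|$ the triple $(y,u,\xi)=(y_0+A^{-1}e^+,u_0,e^-)$ therefore belongs to $C$. Its image under $L$ is $Ay_0-u_0+e$, which proves the interiority condition. ■

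These triples have gap at most $\alpha$ when $\|e\|$ is small. So the source terms for which $(\mathcal P_\alpha)$ is feasible contain a nonempty open set, and the statement is not vacuous.

### 6.2. Sharpness of the exceptional set

Theorem 5.1 i bounds the least multiplier of global solutions by a locally integrable function of $\alpha$. We now prove a converse. As in Kupka's counterexample to Sard's theorem [15], binary expansions are used to produce an interval of critical values.

THEOREM 6.2. *Let $n\geq1$, $f=0$, and let $p:[0,1]\to[1,+\infty]$ be lsc and integrable. There are $R>0$, a compact convex set $K$, a closed convex set $U_{ad}$, a continuous linear function $g$ and a convex $C^1$ function $h$ of quadratic growth with the following properties. Problem $(\mathcal P)$ is feasible and $(H_2)$ holds with $W=L^2(\Omega)$. For every $\alpha\in\,]0,1[$, problem $(\mathcal P_\alpha)$ has global solutions, and at each of them*

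$$(H_1)\text{ fails}\qquad\text{and}\qquad\Lambda(x)=p(\alpha).$$

*Proof* - *Step 1: an auxiliary function.* Let $T=\int_0^1p$, and let $\vartheta:[0,T]\to[0,1]$ be the inverse of $\alpha\mapsto\int_0^\alpha p$. For $\tau,t\in[0,T]$ and $r\ge0$ set

$$m(\tau,r)=\sup\{1/p(\vartheta(t'))\mid t'\in[0,T],\ |t'-\tau|\le r\},$$

$$\Psi(\tau,t)=\vartheta(\tau)+\int_0^{|t-\tau|}m(\tau,r)\,dr+\frac{(t-\tau)^2}{T}.$$

We have $0\le m\le1$, $m$ is nondecreasing in $r$, and $m(\tau',r)\le m(\tau,r+|\tau-\tau'|)$. Hence $0\le\Psi\le3T$, and $\Psi$ is convex and continuous in $t$. Its three terms are Lipschitz in $\tau$ with constants $1$, $2$ and $2$, so $\Psi$ is $5$-Lipschitz in $\tau$.

On $[\tau-r,\tau+r]\cap[0,T]$ the function $\vartheta$ is Lipschitz with constant $m(\tau,r)$. Thus $|\vartheta'(t)|\le m(\tau,|t-\tau|)$ almost everywhere, and

$$\Psi(\tau,t)\ge\vartheta(t)+(t-\tau)^2/T. \tag{6.1}$$

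Since $p$ is lsc, $m(\tau,r)$ decreases to $1/p(\vartheta(\tau))$ as $r\downarrow0$. Therefore

$$\Psi(\tau,t)\ge\vartheta(\tau)+\frac{|t-\tau|}{p(\vartheta(\tau))},\quad\text{with equality up to }o(|t-\tau|)\text{ as }t\to\tau. \tag{6.2}$$

*Step 2: a convex set.* Let $Q$ be the set of sequences $s=(s_i)_{i\ge1}$ in $[0,1]$, with the product topology. Set

$$\tau(s)=T\sum_i2^{-i}s_i,\qquad\pi(s,s')=T\sum_i2^{-i}[s_i(1-s_i')+s_i'(1-s_i)].$$

Call $s$ *binary* if all $s_i\in\{0,1\}$; this is equivalent to $\pi(s,s)=0$. Let $\mathcal K$ be the closed convex hull, in the compact set $Q\times[0,T]\times[0,3T]$, of the points $(s,t,\Psi(\tau(s),t))$ with $s$ binary. We claim that

$$\forall s\in Q,\ \forall(s',t',v')\in\mathcal K\qquad v'+5\pi(s,s')\ge\Psi(\tau(s),t'). \tag{6.3}$$

For fixed $s$, this inequality defines a closed convex set of triples $(s',t',v')$. That set contains the generating points, because $\pi(s,s')\ge|\tau(s)-\tau(s')|$ when $s'$ is binary. This proves (6.3).

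*Step 3: the data.* Choose disjoint balls $\Omega_i\subset\Omega$, $i\ge-1$, with radii $r_i$ proportional to $(i+2)^{-2}$. Let $\Omega_i'$ be the concentric balls of half radius. Fix a smooth function $\phi\ge0$, compactly supported in the unit ball and equal to $1$ on the ball of radius $1/2$. The open set $\{\Delta\phi>0\}$ is nonempty and $\phi$ does not vanish identically on it, so $\int\phi(\Delta\phi)^+>0$.

Let $\phi_i$ be $b_i$ times the copy of $\phi$ rescaled to $\Omega_i$, and let $\chi_i=c_i\mathbf 1_{\Omega_i'}$. We choose $b_i,c_i>0$ so that

$$(\phi_{-1},\chi_{-1})=(\phi_0,\chi_0)=1,\qquad(\phi_i,\chi_i)=(\phi_i,(\Delta\phi_i)^+)=w_i:=12\,T\,2^{-i}\quad(i\ge1).$$

By scaling, $\|\Delta\phi_i\|^2+\|\chi_i\|^2\le cw_ir_i^{-2}$ for $i\ge1$, which is summable. Hence

$$Y(s,t,v)=t\phi_{-1}+v\phi_0+\sum_{i\ge1}s_i\phi_i,\qquad\Xi(s)=\chi_0+\sum_{i\ge1}(1-s_i)\chi_i$$

define continuous affine maps from $\mathcal K$ into $H^2(\Omega)\cap V$ and $L^2(\Omega)$. Let $R_0$ bound $\|\Xi\|$ and $\|AY-\Xi\|$ on $\mathcal K$, and set

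$$K=Y(\mathcal K),\qquad R=R_0+1,\qquad g(y)=-(\chi_{-1},y),\qquad h(u)=\big((\|u\|-R_0)^+\big)^2 .$$

Thus $g(Y(s,t,v))=-t$. Let $U_{ad}$ be the set of all $u\in L^2(\Omega)$ such that $u\le-\chi_0$ on $\Omega_0'$ and, for some $\eta\in Q$,

$$u\le-\eta_i\Delta\phi_i-(1-\eta_i)\chi_i\quad\text{on }\Omega_i,\qquad i\ge1.$$

This set is convex, and it is closed because $Q$ is compact.

The *standard triples* $(y,u,\xi)=(Y,AY-\Xi,\Xi)$ belong to $D_0$, with $\eta=s$. They satisfy $J=-t$ and $G=v+6\pi(s,s)$. The one associated with $(0,0,0)\in\mathcal K$ is feasible for $(\mathcal P)$. If $\|e\|\le1$, replacing $(u,\xi)$ by $(u-e^+,\xi+e^-)$ in a standard triple gives a point of $C$ whose image under $L$ is $e$. This proves $(H_2)$.

*Step 4: the solutions.* Let $x\in D_0$ with $y=Y(s,t,v)$. We have $\xi=-\Delta y-u\ge0$, and $\Delta\phi_i=0$ on $\Omega_i'$. Hence $\xi\ge\chi_0$ on $\Omega_0$, and

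$$\xi\ge(\eta_i-s_i)^+(\Delta\phi_i)^++(1-\eta_i)\chi_i\quad\text{on }\Omega_i,\qquad i\ge1.$$

It follows that

$$(\phi_{-1},\xi)\ge0,\qquad(\phi_0,\xi)\ge1,\qquad(\phi_i,\xi)\ge w_i(1-s_i)\quad(i\ge1). \tag{6.4}$$

Together with (6.3) and (6.1), this gives

$$G(x)\ge v+6\pi(s,s)\ge\vartheta(t)+(t-\tau(s))^2/T+\pi(s,s). \tag{6.5}$$

Fix $\alpha\in\,]0,1[$ and let $t_\alpha=\int_0^\alpha p$. By (6.5), every feasible point has $t\le t_\alpha$, so $J\ge-t_\alpha$. This value is attained by the standard triple associated with $(s,t_\alpha,\alpha)$, where $s$ is binary and $\tau(s)=t_\alpha$.

Now let $x$ be any global solution. Then $t=t_\alpha$ and $h(u)=0$, and all members of (6.5) equal $\alpha$. So $s$ is binary, $\tau(s)=t_\alpha$ and $v=G(x)=\alpha$. Since $t_\alpha$ and $\alpha$ are positive, (6.4) also forces $(\phi_{-1},\xi)=0$ and $(\phi_0,\xi)=1$.

*Step 5: the multipliers.* Let $x'\in D_0$ with $y'=Y(s',t',v')$. Using (6.4) for $x$ and $x'$, then (6.3) and (6.2), we get

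$$\ell_x(x')\ge v'+12\pi(s,s')\ge\Psi(t_\alpha,t')\ge\alpha+\frac{|t'-t_\alpha|}{p(\alpha)}. \tag{6.6}$$

For the subgradients $y^*=0$ and $z^*=0$ we have $j=\ell_x-\alpha\ge0$ on $D_0$, so $(H_1)$ fails. Since $J(x')-J(x)\ge t_\alpha-t'$, inequality (6.6) also gives $\Lambda(x)\le p(\alpha)$.

For small $\theta>0$ set

$$y_\theta=Y\big(s,t_\alpha+\theta,\Psi(t_\alpha,t_\alpha+\theta)\big),\qquad u_\theta=u+A(y_\theta-y),\qquad\xi_\theta=\xi.$$

The control is modified only in $\Omega_{-1}\cup(\Omega_0\setminus\Omega_0')$, where it is unconstrained. So $x_\theta\in D_0$. Since $\|u\|\le R_0$, we have $h(u_\theta)=O(\theta^2)$. With (6.2),

$$J(x_\theta)-J(x)=-\theta+O(\theta^2),\qquad\ell_x(x_\theta)-\alpha=(y_\theta-y,\xi)=\theta/p(\alpha)+o(\theta).$$

Any gap multiplier must therefore satisfy $\lambda/p(\alpha)\ge1$. Hence $\Lambda(x)=p(\alpha)$, including when $p(\alpha)=+\infty$. ■

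COROLLARY 6.1. *Let $E\subset\,]0,1[$ be a $G_\delta$ set of measure zero. There is an obstacle problem satisfying $(H_0)$ and $(H_2)$ whose global solutions, for $0<\alpha<1$, satisfy the multiplier rule if and only if $\alpha\notin E$. In particular the rule can fail on any prescribed null subset of $]0,1[$.*

*Proof* - Write $E=\bigcap_kO_k$ with $O_k$ open, decreasing and of measure at most $2^{-k}$. Apply Theorem 6.2 to $p=1+\sum_k\mathbf 1_{O_k}$. Every null set is contained in such a set $E$. ■

REMARK 6.1. In these examples [4, Theorem 5.3] applies to no $\alpha\in\,]0,1[$, while Theorem 5.1 applies to almost all of them. For $\alpha\in E$ even the split system (5.1)–(5.4) fails, because all increments lie in $L^2(\Omega)$ and the three inequalities add up to (4.4). The hypotheses of Theorem 5.1 ii hold as well, so "almost every $f$" cannot be replaced there by "every $f$".

## 7. Conclusion

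For almost all data, the multiplier rule for $(\mathcal P_\alpha)$ needs no qualification condition. The regularity of $\Phi$ serves only to write the rule with subgradients. With general convex constraints, measure zero is the exact restriction on the size of the exceptional set of $\alpha$; that set may even be a dense $G_\delta$ subset of $]0,1[$.

Under (5.6), the multiplier of the gap constraint is $O(\alpha^{-1/2})$ and the adjoint state stays bounded, which is enough to pass to the limit. We do not claim that the limit system is stronger than those known for particular inequalities, such as the one in [17]. Theorem 5.2 does not cover pointwise state constraints or a bound on the reaction.

## REFERENCES

[1] **X. Bai, S. Zeng, J. Zhang**, *Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers*, arXiv:2607.17772, 2026.

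[2] **V. Barbu**, *Optimal Control of Variational Inequalities*, Pitman, Boston, 1984.

[3] **M. Bergounioux**, *Optimal control of an obstacle problem*, Appl. Math. Optim., 36, 1997, pp. 147-172.

[4] **M. Bergounioux**, *Optimal control of problems governed by abstract elliptic variational inequalities with state constraints*, SIAM J. Control Optim., 36, 1998, pp. 273-289.

[5] **M. Bergounioux, D. Tiba**, *General optimality conditions for constrained convex control problems*, SIAM J. Control Optim., 34, 1996, pp. 698-711.

[6] **M. Bergounioux, D. Tiba**, *Optimal control for the obstacle problem with state constraints*, ESAIM Proc., 4, 1998, pp. 7-19.

[7] **V. I. Bogachev**, *Gaussian Measures*, American Mathematical Society, Providence, 1998.

[8] **J. Bolte, A. Hochart, E. Pauwels**, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., 28, 2018, pp. 1867-1891.

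[9] **J. F. Bonnans, E. Casas**, *An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities*, SIAM J. Control Optim., 33, 1995, pp. 274-298.

[10] **J. M. Borwein, H. Wolkowicz**, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83, 1981, pp. 495-530.

[11] **F. H. Clarke**, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1, 1976, pp. 165-174.

[12] **K. Fan, I. Glicksberg, A. J. Hoffman**, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc., 8, 1957, pp. 617-622.

[13] **Z.-X. He**, *State constrained control problems governed by variational inequalities*, SIAM J. Control Optim., 25, 1987, pp. 1119-1144.

[14] **M. Hintermüller, I. Kopacka**, *Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm*, SIAM J. Optim., 20, 2009, pp. 868-902.

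[15] **I. Kupka**, *Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds*, Proc. Amer. Math. Soc., 16, 1965, pp. 954-957.

[16] **F. Mignot, J.-P. Puel**, *Optimal control in some variational inequalities*, SIAM J. Control Optim., 22, 1984, pp. 466-476.

[17] **I. Neitzel, G. Wachsmuth**, *First-order conditions for the optimal control of the obstacle problem with state constraints*, arXiv:2012.15324.

[18] **R. R. Phelps**, *Gaussian null sets and differentiability of Lipschitz map on Banach spaces*, Pacific J. Math., 77, 1978, pp. 523-531.

[19] **S. Saks**, *Theory of the Integral*, second edition, Monografie Matematyczne 7, Warsaw, 1937.

[20] **J. E. Spingarn, R. T. Rockafellar**, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4, 1979, pp. 425-430.

[21] **M. Struwe**, *The existence of surfaces of constant mean curvature with free boundaries*, Acta Math., 160, 1988, pp. 19-64.

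[22] **C. Zălinescu**, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
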